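# The Exact Efficiency Limit of Statistical Chromatography in High Dimensional Semiparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much information can be recovered from a semiparametric generalized linear model by estimating equations that compare $k$ observations at a time and never estimate the base measure. The answer is governed by a Zolotarev number $Z_{k-1}$, which depends only on a bound $\Delta$ on the log odds ratios. (i) In dimension $d>k$, no such system of $d$ equations has worst-case efficiency above $1-Z_{k-1}^2$. The bound already holds for one logistic population sampled at an unknown case-control ratio. (ii) A closed-form system attains this value for binary responses with every $k$, and for all bounded responses with $k=2$. (iii) For bounded responses and $\Delta\ge1$, efficiency $1-\varepsilon\ge 1/2$ requires and is achieved by order $k\asymp\Delta\log(1/\varepsilon)$. The likelihood hierarchy of Ning, Zhao and Liu needs order $k\gtrsim e^{\Delta}/\sqrt\varepsilon$.

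## 1 Introduction

A generalized linear model with an unknown base measure is preserved by many forms of selection bias. Ning, Zhao and Liu (2014), hereafter NZL, used this fact for high dimensional inference. Their method, statistical chromatography, conditions on the order statistics of small groups of responses. This removes the base measure and leaves a U-statistic that involves only the regression parameter.

NZL showed that their pairwise method is efficient at $\beta^*=0$. They expected the loss to be small when most effects are weak, and left the theory of larger groups open. Two examples lead to the questions studied here.

**Example 1: Case-Control Sampling.** A logistic population is sampled with unknown probabilities for cases and controls. Pairwise comparisons stay valid whatever these probabilities are. How efficient can a single pairwise procedure be over all sampling ratios?

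**Example 2: Higher Order Chromatography.** Appendix G of NZL replaces pairs by groups of size $k$ and multiplies their conditional likelihoods. How large must $k$ be to recover most of the information? Is the conditional likelihood the right way to use a group?

We address both questions by optimizing over all unbiased estimating equations of order $k$.

The first contribution is a lower bound. We construct one logistic population for which every system of $d>k$ equations loses a fraction $Z_{k-1}^2$ of the information in the worst case over the sampling ratio. For pairs and triples,
$$Z_1=\tanh(\Delta/4),\qquad Z_2=\tanh^2(\Delta/8).$$
Only one regression coefficient is nonzero in this example, so sparsity gives no protection.

The second contribution is a kernel that matches the bound, constant included. Its variance is realized by a one-step estimator in high dimensions. For pairs it has worst-case efficiency $\operatorname{sech}^2(\Delta/4)\sim4e^{-\Delta/2}$, while that of the pairwise likelihood is at most $8e^{-\Delta}$.

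The third contribution identifies, up to an absolute constant, the order needed for a given efficiency with any bounded response. It is linear in $\Delta$, whereas the likelihood hierarchy needs an order exponential in $\Delta$.

**Comparison with Related Works:** Conditioning on order statistics goes back to Kalbfleisch (1978), and the pairwise likelihood to Liang and Qin (2000); see also Chan (2013). The pairwise likelihood is known to be inefficient, and groupwise likelihoods have been suggested as a remedy (Goldberg and Gorfine, 2019; Guo et al., 2023). We know of no earlier efficiency bound covering all equations of a given order. Procedures that estimate the base measure, such as that of Luo and Tsai (2012), lie outside our class and can be efficient in fixed dimension.

Conditional scores are optimal in disjoint strata with separate nuisance parameters (Godambe, 1976; Lindsay, 1983), and He and Yan (2026) bound the information lost within one stratum. Here the groups overlap and share their nuisance parameter. Only the Hájek projection matters, and the conditional score is no longer optimal.

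Several of our tools are borrowed. Weighting by the inverse odds ratio appears in Chen (2007) and Tchetgen Tchetgen et al. (2010). Zolotarev numbers control low rank approximation of the Cauchy kernel (Beckermann and Townsend, 2017), and such approximations pass to Stieltjes functions (Massei and Robol, 2021). The closest mathematical result is due to Moussa (2020), who proved that these numbers equal the optimal maximum relative error. Efficiency involves a weighted $L_2$ error, which can be smaller, so our lower bound needs a separate argument.

Section 2 defines the class of procedures, and Section 3 constructs the optimal kernel. The main results are stated in Section 4, and the lower bound is proved in Section 5. Section 6 treats general responses, and Section 7 gives numerical values.

**Notation:** We write $\mu(f)=\int f\,d\mu$ and use $\langle\cdot,\cdot\rangle_\mu$ for the inner product of $L_2(\mu)$. The norm $\|\cdot\|$ without a subscript is that of $L_2(P)$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. For $\kappa\in(0,1)$, put $\kappa'=\sqrt{1-\kappa^2}$.

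## 2 Chromatography in the Semiparametric Generalized Linear Model

Let $O=(X,Y)$, with $X\in[-1,1]^d$ and $Y\in[-1/2,1/2]$. For nonzero finite positive measures $\mu$ and $\nu$, consider
$$P_{\beta,\mu,\nu}(dx,dy)\propto\exp(\beta^Tx\cdot y)\,\mu(dx)\,\nu(dy).\tag{2.1}$$
Here $\nu$ is the base measure, and $\mu$ is the covariate law divided by the partition function. Thus (2.1) is the model of NZL with a bounded response. Unless stated otherwise, $\mu$ is scaled so that (2.1) is an equality.

Fix $\beta^*$, with first coordinate $\alpha^*$, and write
$$t=\beta^{*T}x,\qquad K(x,y)=e^{ty},\qquad \tau=\tanh(\Delta/4).$$
Let $\mathcal P_\Delta$ be the set of laws (2.1) with $\beta=\beta^*$ and $|t|\le\Delta/2$ almost surely. Every log odds ratio $(t_1-t_2)(y_1-y_2)$ is then at most $\Delta$.

Let $\Pi$ be the projection in $L_2(P)$ onto the orthogonal complement of the functions $a(X)+b(Y)$. The efficient score is $S=\Pi(XY)$ (Chen, 2007; Goldberg and Gorfine, 2019), and the efficient information is $\mathcal I=E(SS^T)$.

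**Definition 2.1 (Kernel of order $k$).** A kernel of order $k\ge2$ with $L$ components is a bounded measurable function $h(O_1,\dots,O_k)\in\mathbb R^L$ with mean zero under $P^k$ for every $P\in\mathcal P_\Delta$. It may depend on $\beta^*$ and $\Delta$, but not on $P$. Its Hájek projection is
$$g(o)=\sum_{i=1}^kE_P(h\mid O_i=o).$$

Perturb $\mu$ to $(1+\eta a)\mu$, with $a$ bounded, and differentiate the mean-zero identity at $\eta=0$. Doing the same for $\nu$ gives
$$E(g\mid X)=E(g\mid Y)=0.\tag{2.2}$$

**Definition 2.2 (Efficiency).** The efficiency $\operatorname{eff}_P(h)$ is the largest $e\in[0,1]$ such that
$$\min_{v\in\mathbb R^L}\|a^TS-v^Tg\|^2\le(1-e)\|a^TS\|^2\quad\text{for all }a\in\mathbb R^d.$$

**Remark 2.1.** Put $H=E(gS^T)$ and $\Sigma=E(gg^T)$. When the inverses exist, $V=(H^T\Sigma^{-1}H)^{-1}$ is the asymptotic variance associated with the optimally combined equations. The projection of $a^TS$ on the span of $g$ has squared norm $a^TV^{-1}a$. Hence
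$$\operatorname{eff}_P(h)=\min_{c\ne0}\frac{c^T\mathcal I^{-1}c}{c^TVc}.$$
For $L=d$, the efficiency for the first coordinate is $\operatorname{eff}^\alpha_P(h)=(\mathcal I^{-1})_{11}/V_{11}$, taken to be zero if $H$ is singular. For the pairwise likelihood, $V_{11}$ is the variance in Theorem 4.1 of NZL.

### 2.1 Revisit of Example 1: Case-Control Sampling

Let $D=[-\sqrt\tau,\sqrt\tau]$. For $q\in D$, let $\nu_q$ put masses $\nu_\pm=(1\mp q/\sqrt\tau)/2$ at $\pm1/2$. Fix $\mu$, and for $|q|<\sqrt\tau$ let $P_q=K\,\mu\otimes\nu_q/N_q$, where $N_q$ is the normalizing constant. Then $P_q$ results from the logistic population $P_0$ by retaining cases and controls with probabilities $\nu_+$ and $\nu_-$.

Put $p(t)=\tanh(t/2)/\sqrt\tau$, which lies in $D$ for $|t|\le\Delta/2$. The reciprocal of the partition function is
$$w_q(t)=\frac1{\nu_+e^{t/2}+\nu_-e^{-t/2}}=\frac{\operatorname{sech}(t/2)}{1-p(t)q}.\tag{2.3}$$
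The Cauchy kernel $1/(1-pq)$ in this formula is the source of the Zolotarev numbers.

### 2.2 Revisit of Example 2: Higher Order Chromatography

The gradient of the order $k$ likelihood of NZL is the U-statistic with kernel
$$h_k^{\rm lik}=\sum_{i=1}^kX_i\big\{Y_i-E(Y_i\mid X_1,\dots,X_k,Y_{(1)},\dots,Y_{(k)})\big\}.$$
Definition 2.1 covers this kernel, its unbiased reweightings, and fixed combinations of the orders up to $k$. It also covers equations that come from no likelihood.

## 3 Minimax Chromatography

### 3.1 Zolotarev Numbers

Let $\mathsf K$ be the complete elliptic integral of the first kind, and put $\mathsf G(\kappa)=\pi\mathsf K(\kappa')/\{2\mathsf K(\kappa)\}$. Define $Z_m\in(0,1)$ by
$$\mathsf G(Z_m)=m\,\mathsf G(\tau).$$

We use the classical solution of Zolotarev's third problem in the following form (Akhiezer, 1990, Chapter 9; Ng and Tsang, 2015). There are distinct $a_1,\dots,a_m\in D$ and points $p_0<\dots<p_m$ in $D$ such that
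$$B(p)=\prod_{j=1}^m\frac{p-a_j}{1-a_jp}\quad\text{satisfies}\quad\max_D|B|=\sqrt{Z_m},\qquad B(p_i)=(-1)^{m-i}\sqrt{Z_m}.\tag{3.1}$$
The zeros are $a_j=\sqrt\tau\operatorname{sn}\{(2j-1-m)\mathsf K(\tau)/m;\tau\}$.

We also use the following properties of $\mathsf G$ (Lehto and Virtanen, 1973, Section II.2):
$$\mathsf G(\kappa)\mathsf G(\kappa')=\frac{\pi^2}4,\qquad \mathsf G\Big(\frac{1-\kappa'}{1+\kappa'}\Big)=2\mathsf G(\kappa),\qquad\log\frac{1+\kappa'}\kappa<\mathsf G(\kappa)<\log\frac{2(1+\kappa')}\kappa.$$
They give $Z_{2m}=(1-Z_m')/(1+Z_m')$ and $\Delta/4<\mathsf G(\tau')<\Delta/4+\log2$. Consequently,
$$e^{-m\pi^2/\Delta}<Z_m<4e^{-m\pi^2/(\Delta+\log16)},\qquad1-Z_m^2<16e^{-\Delta/(2m)}.\tag{3.2}$$

Let $(c_{jl})$ be the inverse of the Cauchy matrix $\{(1-a_ja_l)^{-1}\}$. Then
$$\sum_{j,l=1}^m\frac{c_{jl}}{(1-a_jp)(1-a_lq)}=\frac{1-B(p)B(q)}{1-pq}.\tag{3.3}$$
To see this, note that $B(1/q)B(q)=1$. For generic $q$, each side is therefore a polynomial in $p$ of degree below $m$, divided by $\prod_j(1-a_jp)$. The two sides agree at $p=a_1,\dots,a_m$.

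### 3.2 The Zolotarev Kernel and a One-Step Estimator

Take $m=k-1$ and index the observations by $0,\dots,m$. Define $\theta_l$ by $p(\theta_l)=a_l$, and put $b_{jl}=c_{jl}\cosh(\theta_l/2)$. With $t_i=\beta^Tx_i$, set
$$h_k^{Z}=\frac{\prod_{j=1}^mw_{a_j}(t_j)e^{\theta_jy_j}}{\prod_{i=0}^me^{t_iy_i}}\sum_{j,l=1}^m\frac{b_{jl}}{1+\mathbb 1\{j=l\}}\,w_{a_j}(t_0)\,e^{\theta_ly_0}(x_0-x_j)(y_0-y_l).\tag{3.4}$$
One evaluation costs $O(k^2+kd)$ operations. The pairwise kernel does not depend on $\Delta$:
$$h_2^Z=\frac{(x_0-x_1)(y_0-y_1)\,e^{-t_0y_0-t_1y_1}}{2\cosh(t_0/2)\cosh(t_1/2)}.$$

Call a kernel *smooth* if it is the value at $\beta^*$ of a family
$$h_\beta=\sum_ix_i\,\phi_i(\beta^Tx_1,\dots,\beta^Tx_k;y_1,\dots,y_k)$$
that has mean zero under every $P_{\beta,\mu,\nu}^k$. The $\phi_i$ must not depend on $n$ or $d$. They must be twice continuously differentiable in their first $k$ arguments, with derivatives of orders zero to two bounded on bounded sets.

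Let $U_n(\beta)$ be the average of $h_\beta$ over ordered $k$-tuples of distinct observations from an i.i.d. sample of size $n$. Given an initial estimator $\widehat\beta$, put $\widehat H=-\nabla U_n(\widehat\beta)$ and
$$\widehat v\in\arg\min\{\|v\|_1:\|\widehat H^Tv-e_1\|_\infty\le\lambda\},\qquad\widetilde\alpha=\widehat\beta_1+\widehat v^TU_n(\widehat\beta).$$
This is the standard correction for high dimensional estimating equations; compare Neykov et al. (2018).

## 4 Main Results

We begin with the lower bound, and then show that it is attained.

**Theorem 4.1.** Let $k\ge2$, $L\ge d\ge2$, $\Delta>0$ and $\beta^*=(0,\dots,0,\Delta/2)^T$. For each $r\ge1$ there is a finitely supported measure $\mu_r$ with the following properties.

(a) If $r=\lfloor(k-1)L/(d-1)\rfloor$ and $\mu=\mu_r$, then every kernel of order $k$ with $L$ components satisfies
$$\inf_q\operatorname{eff}_{P_q}(h)\le1-Z_r^2.$$
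In particular, $r=k-1$ when $L=d>k$.

(b) Let $L=d$ and $\mu=\mu_{k-1}$. Suppose that the first component of $h$ changes sign when the first covariate is negated in all $k$ observations. Then $\inf_q\operatorname{eff}^\alpha_{P_q}(h)\le1-Z_{k-1}^2$.

*Proof.* See Section 5. □

The population is chosen before the kernel, so tuning the kernel to it does not help. The sign condition in (b) holds for every smooth kernel. By (3.2), no fixed order guarantees a positive efficiency uniformly in $\Delta$.

**Theorem 4.2.** The kernel $h_k^Z$ is smooth. For every $\beta^*$ and $P\in\mathcal P_\Delta$, the following hold.

(a) If $Y\in\{-1/2,1/2\}$, then $\operatorname{eff}_P(h_k^Z)\ge1-Z_{k-1}^2$.

(b) For any response, $\operatorname{eff}_P(h_2^Z)\ge1-Z_1^2$.

(c) For any response, $\operatorname{eff}^\alpha_P(h_k^Z)\ge1-Z_{k-1}^2$, provided that $\alpha^*=0$, $E(X_1\mid X_2,\dots,X_d)$ is constant, and $\mathcal I$ is invertible.

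*Proof.* See Appendix A.1. □

Part (c) is the setting of a test for no effect of a randomized treatment. The laws in Theorem 4.1 satisfy its conditions, so all three parts are sharp. In particular, the two theorems give the following exact values.

**Corollary 4.1.** Take $\beta^*$ as in Theorem 4.1 and $d>k$. Over kernels of order $k$ with $d$ components,
$$\max_h\ \inf_{P\in\mathcal P_\Delta:\ Y=\pm1/2}\operatorname{eff}_P(h)=1-Z_{k-1}^2.$$
For $k=2$, the infimum may be extended to all of $\mathcal P_\Delta$, and the value is $\operatorname{sech}^2(\Delta/4)$.

The likelihood hierarchy is far from this limit.

**Proposition 4.1.** For $\beta^*$ as in Theorem 4.1,
$$\inf_{P\in\mathcal P_\Delta:\ Y=\pm1/2}\operatorname{eff}^\alpha_P(h_k^{\rm lik})\le1-\Big(\frac{e^\Delta-1}{e^\Delta+2k-1}\Big)^2,$$
where the infimum is over laws with invertible $\mathcal I$. Guaranteeing efficiency $1-\varepsilon$ therefore requires $k\ge(e^\Delta-1)(\varepsilon^{-1/2}-1)/2$.

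*Proof.* See Appendix A.2. □

These variances are realized in high dimensions under conditions of the same kind as in NZL.

**Assumption 4.1.** There is a constant $c>0$ with $a^THa\ge c|a|^2$ for all $a$. The vector $v^*=H^{-T}e_1$ has $s_1$ nonzero entries, and $\|v^*\|_1=O(1)$.

**Assumption 4.2.** For some $s\ge1$, $\|\widehat\beta-\beta^*\|_1=O_P(r_n)$, where $r_n=s\sqrt{\log d/n}$. Moreover, $\lambda/r_n\to\infty$ and $\max(s,s_1)\lambda\sqrt{\log d}\to0$.

**Theorem 4.3.** Fix $\Delta$ and a smooth kernel, and let $d\ge2$ and $P\in\mathcal P_\Delta$ vary with $n$. Under Assumptions 4.1 and 4.2, $\sqrt{n/V_{11}}\,(\widetilde\alpha-\alpha^*)$ converges in distribution to $N(0,1)$.

*Proof.* See Appendix A.3. □

## 5 Proof of Theorem 4.1

The argument has three steps. We first find a score that is orthogonal to the kernel at every sampling ratio. We then prove a spectral inequality. Finally, we use it to show that this score is correlated with the efficient score.

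Use (3.1) with $m=r$. Define $t_i$ by $p(t_i)=p_i$, and set
$$\omega_i=\frac{\prod_{j=1}^r(1-a_jp_i)}{\prod_{l\ne i}|p_i-p_l|}>0,\qquad i=0,\dots,r.$$
Let $\mu_r$ be the following product measure. The vector $\xi=(x_1,\dots,x_{d-1})^T$ is uniform on $\{-1,1\}^{d-1}$, and $x_d=2t_i/\Delta$ has mass $\omega_i\cosh(t_i/2)$.

For $f:\{t_0,\dots,t_r\}\to\mathbb R^{d-1}$, write $f_i=f(t_i)$ and
$$\psi_f=\xi^Tf(t)\{Y-E_q(Y\mid t)\}.$$
Each $\psi_f$ is orthogonal to all functions of $X$ and all functions of $Y$. For constant $f=a$, the difference $a^T\xi Y-\psi_a$ is a function of $X$. Hence $\psi_a=(a^T,0)S$. Since $\operatorname{var}_q(Y\mid t)=\nu_+\nu_-w_q(t)^2$, formula (2.3) gives
$$E_q(\psi_f\psi_{\tilde f})=\frac{\nu_+\nu_-}{N_q}\sum_{i=0}^r\frac{\omega_i\,f_i^T\tilde f_i}{1-p_iq}.\tag{5.1}$$

**Step 1: Find a score orthogonal to the kernel.** By (2.2),
$$E_q(g\psi_f)=E_q\big[g\,\xi^Tf(t)\mathbb 1\{Y=\tfrac12\}\big]=-E_q\big[g\,\xi^Tf(t)\mathbb 1\{Y=-\tfrac12\}\big].$$
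Insert the definition of $g$ and multiply by $N_q^k$. The last two expressions become homogeneous polynomials of degree $k$ in $(\nu_+,\nu_-)$, divisible by $\nu_+$ and $\nu_-$ respectively. They agree on the segment $\nu_++\nu_-=1$, and hence identically. Thus
$$N_q^kE_q(g\psi_f)=\sum_{j=1}^{k-1}\Lambda_j(f)\,\nu_+^j\nu_-^{k-j},$$
where the linear maps $\Lambda_j$ take values in $\mathbb R^L$ and do not depend on $q$.

The space of functions $f$ has dimension $(r+1)(d-1)>(k-1)L$. Therefore some $f\ne0$ satisfies
$$E_q(g\psi_f)=0\quad\text{for every }q.\tag{5.2}$$

**Step 2: Prove a spectral inequality.** For $q\in D$, let $\pi_q$ be the probability vector with $\pi_q(i)\propto\omega_i/(1-p_iq)$.

**Lemma 5.1.** For every $f\ne0$,
$$\max_{q\in D}\frac{|\sum_i\pi_q(i)f_i|^2}{\sum_i\pi_q(i)|f_i|^2}\ge Z_r^2.$$

*Proof.* For $1\le j\le r$, (3.1) gives
$$\sum_i\frac{\omega_iB(p_i)}{1-a_jp_i}=\sqrt{Z_r}\sum_i\frac{\prod_{j'\ne j}(1-a_{j'}p_i)}{\prod_{l\ne i}(p_i-p_l)}=0.$$
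The last sum vanishes because it is a divided difference of order $r$ of a polynomial of degree below $r$. Now multiply (3.3) at $p=p_i$ by $\omega_iB(p_i)$ and sum over $i$. Since $B(p_i)^2=Z_r$, we obtain
$$\sum_i\pi_q(i)B(p_i)=Z_rB(q).$$
Thus the stochastic matrix $M_{ji}=\pi_{p_j}(i)$ has the eigenvector $\{(-1)^i\}$, with eigenvalue $Z_r$.

For increasing sequences $u_i$ and $v_j$ in $(-1,1)$, Cauchy's determinant formula reads
$$\det\Big(\frac1{1-u_iv_j}\Big)=\frac{\prod_{i<j}(u_j-u_i)(v_j-v_i)}{\prod_{i,j}(1-u_iv_j)}>0.$$
All minors of $M$ are therefore positive, and $(M^{-1})_{ji}$ has sign $(-1)^{i+j}$. Applying $M^{-1}$ to the eigenvector gives $\sum_i|(M^{-1})_{ji}|=1/Z_r$ for every $j$. Hence every eigenvalue of $M$ has modulus at least $Z_r$.

Put $\lambda_j=\omega_j\sum_i\omega_i/(1-p_ip_j)$. The matrix $(\lambda_jM_{ji})$ is symmetric, so $M$ is self-adjoint for the weights $\lambda_j$, and $\sum_j\lambda_jM_{ji}=\lambda_i$. Applying the eigenvalue bound to each coordinate of $f$ yields
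$$\sum_j\lambda_j|(Mf)_j|^2\ge Z_r^2\sum_i\lambda_i|f_i|^2=Z_r^2\sum_j\lambda_j\sum_iM_{ji}|f_i|^2.$$
The asserted inequality therefore holds at $q=p_j$ for at least one $j$. □

**Step 3: Bound the efficiency.** Take $f$ from (5.2), and let $a=\sum_i\pi_q(i)f_i$. By (5.1), $E_q(\psi_a\psi_f)=\|\psi_a\|^2$. For every $v$, (5.2) and the Cauchy–Schwarz inequality give
$$\|\psi_a-v^Tg\|\ge\|\psi_a\|^2/\|\psi_f\|.$$
It follows that
$$1-\operatorname{eff}_{P_q}(h)\ge\frac{\|\psi_a\|^2}{\|\psi_f\|^2}=\frac{|\sum_i\pi_q(i)f_i|^2}{\sum_i\pi_q(i)|f_i|^2}.$$
The right side is continuous on $D$, so Lemma 5.1 proves (a).

For (b), take $r=k-1$, use only the first component of $h$, and restrict $f$ to the first coordinate axis. Step 1 now has $k$ unknowns and $k-1$ constraints. The same argument gives
$$\inf_q\operatorname{corr}_q^2(g_1,S_1)\le1-Z_{k-1}^2,$$
where the correlation is zero if $g_1=0$. The functions $g_1$ and $S_1$ are odd in $x_1$, while $S_2,\dots,S_d$ are even. Hence the first rows of $H$ and $\mathcal I$ vanish off the diagonal. When $H$ is invertible, this gives $\operatorname{eff}_{P_q}^\alpha(h)=\operatorname{corr}_q^2(g_1,S_1)$. Otherwise the efficiency is zero. □

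**Remark 5.1.** The loss does not depend on cases becoming arbitrarily rare. Restrict the sampling ratio by $|\nu_+-\nu_-|\le\tau_1<1$, and rescale
$$p=\sqrt{\tau_1/\tau}\,\tanh(t/2),\qquad q=\sqrt{\tau/\tau_1}\,(\nu_--\nu_+).$$
The proof then applies unchanged, with $\tau\tau_1$ replacing $\tau$ in the definition of $Z_r$.

## 6 Extensions to General Responses and Designs

A second construction removes the restrictions in Theorem 4.2, at the price of a larger order.

**Theorem 6.1.** For every $\Delta>0$ and integer $N\ge1$, there is a smooth kernel of order $2\lceil\Delta\rceil N+1$, with $d$ components, such that $\operatorname{eff}_P(h)\ge1-4^{-N}$ for all $\beta^*$ and all $P\in\mathcal P_\Delta$.

*Proof.* See Appendix B. □

**Corollary 6.1.** Let $d\ge2$ and $0<\varepsilon<1$. Let $k^*$ be the least order at which, for every $\beta^*$, some kernel with $d$ components has efficiency at least $1-\varepsilon$ throughout $\mathcal P_\Delta$. Then
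$$\frac{d-1}d\cdot\frac\Delta{2\pi^2}\log\frac1\varepsilon\ \le\ k^*-1\ \le\ 2\lceil\Delta\rceil\Big\lceil\log_4\frac1\varepsilon\Big\rceil.$$

*Proof.* Theorem 6.1 gives the upper bound. Theorem 4.1(a) and (3.2) give $\varepsilon\ge Z_r^2>e^{-2r\pi^2/\Delta}$, with $r\le(k^*-1)d/(d-1)$. □

We do not know whether the exact value $1-Z_{k-1}^2$ is attainable over all of $\mathcal P_\Delta$ when $k\ge3$. Our constructions also require bounded responses. The lower bound applies to any larger model containing the logistic laws.

## 7 Numerical Results

Table 7.1 evaluates the formulas in Corollary 4.1 and Proposition 4.1.

Table 7.1: Worst-case efficiency for binary responses, to three decimals. The likelihood entries are upper bounds, and the Zolotarev entries are minimax values.

| $\Delta$ | Kernel | $k=2$ | $k=3$ | $k=5$ |
|---|---|---|---|---|
| 2 | Likelihood | 0.622 | 0.734 | 0.848 |
| | Zolotarev | 0.786 | 0.996 | 1.000 |
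| 4 | Likelihood | 0.134 | 0.191 | 0.290 |
| | Zolotarev | 0.420 | 0.954 | 1.000 |
| 8 | Likelihood | 0.003 | 0.004 | 0.007 |
| | Zolotarev | 0.071 | 0.664 | 0.990 |

At $\Delta=8$, groups of five suffice to guarantee 95% efficiency with the Zolotarev kernel. The likelihood needs groups of more than five thousand.

# Appendix

## A Proofs of Remaining Results in Section 4

### A.1 Proof of Theorem 4.2

Define the weighted centering operators
$$C^\mu_qz=w_q\Big\{z-\frac{\mu(w_qz)}{\mu(w_q)}\Big\},\qquad C^\nu_\theta v=e^{\theta y}\Big\{v-\frac{\nu(e^{\theta y}v)}{\nu(e^{\theta y})}\Big\}.$$
They are self-adjoint on $L_2(\mu)$ and $L_2(\nu)$, respectively, and annihilate constants. Put
$$\mathcal J=\sum_{j,l}b_{jl}\,C^\mu_{a_j}\otimes C^\nu_{\theta_l},\qquad A=K^{-1}\mathcal J.$$
Then $A$ is self-adjoint on $L_2(P)$, with $\langle u,Au\rangle_P=\langle u,\mathcal Ju\rangle_{\mu\otimes\nu}$.

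In expectations of (3.4), the denominator cancels the dependence between covariates and responses. The remaining term with index $(j,l)$ is antisymmetric in $(x_0,x_j)$, and separately in $(y_0,y_l)$. The kernel thus has mean zero for every $\beta$. It is smooth because $w_q$ is smooth on $\mathbb R$.

Put $c=\prod_j\mu(w_{a_j})\nu(e^{\theta_jy})$, and leave aside the coefficient of the $(j,l)$ term. Its conditional expectation given $O_0$ is
$$cK^{-1}(C^\mu_{a_j}x)(C^\nu_{\theta_l}y).$$
Given $O_i$ with $i\ge1$, antisymmetry makes it zero unless $i=j=l$. In that case it is the same function. The halving of the diagonal in (3.4) therefore gives
$$g=c\,A(xy).\tag{A.1}$$

We need two lemmas.

**Lemma A.1.** Let $\Pi$ be an orthogonal projection and $A$ a bounded self-adjoint operator. Suppose $|\langle u,(A-\Pi)u\rangle|\le\rho\|\Pi u\|^2$ for all $u$. Then $A=\Pi A\Pi$ and $\|Au-\Pi u\|\le\rho\|\Pi u\|$.

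*Proof.* We have $0\le A-(1-\rho)\Pi\le2\rho\Pi$, so $A$ vanishes on the null space of $\Pi$. The hypothesis also bounds the operator norm of $A-\Pi$ by $\rho$. □

**Lemma A.2.** For real $z\in L_2(\mu)$ and $v\in L_2(\nu)$, there are finite positive measures $\sigma_z$ and $\varrho_v$ on $D$ such that, for all $q\in D$ and $t\in\mathbb R$,
$$\langle z,C^\mu_qz\rangle_\mu=\int\frac{\sigma_z(dp)}{1-pq},\qquad\langle v,C^\nu_tv\rangle_\nu=\int w_{\tilde q}(t)\,\varrho_v(d\tilde q).$$

*Proof.* Let $\mu'=\operatorname{sech}(t/2)\mu$. Let $T$ be multiplication by $p(t)$, compressed to the mean-zero subspace of $L_2(\mu')$. Its spectrum lies in $D$. We may assume that $\mu'(z)=0$. The function $f=\cosh(t/2)C^\mu_qz$ satisfies $\mu'(f)=0$ and $(I-qT)f=z$. Hence
$$\langle z,C_q^\mu z\rangle_\mu=\langle z,(I-qT)^{-1}z\rangle_{\mu'},$$
and the spectral theorem gives the first representation.

For $s\in\mathbb C\setminus(-\infty,0]$, put $M_j(s)=\int v^js^{y+1/2}d\nu$. The numbers $s^{y+1/2}$ lie in a sector of angle less than $\pi$, so $M_0\ne0$. Thus
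$$F(s)=M_2-\frac{M_1^2}{M_0}=\int\Big|v-\frac{M_1}{M_0}\Big|^2s^{y+1/2}\,d\nu$$
is analytic. It is nonnegative on $(0,\infty)$ and has nonnegative imaginary part in the upper half-plane. Every such function has the form
$$F(s)=c_0+c_1s+\int_{(0,\infty)}\frac s{s+\lambda}\,\eta(d\lambda),$$
with $c_0,c_1\ge0$, $\eta\ge0$ and $\int(1+\lambda)^{-1}d\eta<\infty$ (Schilling et al., 2012, Theorem 6.2).

At $s=e^t$, we have $F(s)=\sqrt s\,\langle v,C_t^\nu v\rangle_\nu$ and $\sqrt s\,w_q(t)=s/(\nu_+s+\nu_-)$. The choices $\nu_+=1$, $0$ and $1/(1+\lambda)$ give $1$, $s$ and $(1+\lambda)s/(s+\lambda)$. This proves the second representation. □

By (A.1), parts (a) and (b) follow once the hypothesis of Lemma A.1 is verified with $\rho=Z_m$.

**Part (a).** We may take $\nu=\nu_q$ for some $q\in D$. Up to a function of $x$, every $u$ has the form $z(x)y$. Minimizing over additive functions gives
$$\|\Pi u\|^2=\nu_+\nu_-\min_{b\in\mathbb R}\int(z-b)^2w_q\,d\mu=\nu_+\nu_-\int\frac{\sigma_z(dp)}{1-pq}.$$
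Also, $\langle y,C^\nu_{\theta_l}y\rangle_\nu=\nu_+\nu_-w_q(\theta_l)$ and $b_{jl}w_q(\theta_l)=c_{jl}/(1-a_lq)$. By (3.3),
$$\langle u,Au\rangle_P=\nu_+\nu_-\int\frac{1-B(p)B(q)}{1-pq}\,\sigma_z(dp).$$
The bound $|B(p)B(q)|\le Z_m$ proves the claim.

**Part (b).** For $m=1$, we have $a_1=\theta_1=0$ and $b_{11}=1$. Hence
$$\langle u,Au\rangle_P=\min_{a(x),b(y)}\int(u-a-b)^2\operatorname{sech}(t/2)\,d\mu\,d\nu.$$
The quantity $\|\Pi u\|^2$ is the same minimum with weight $e^{ty}$. The ratio of the two weights, $e^{-ty}\operatorname{sech}(t/2)$, lies in $[1-\tau,1+\tau]$. Since $Z_1=\tau$, the claim follows.

**Part (c).** For $u=z(x)y$ with $z=a^Tx$ and $a\ne0$, Lemma A.2 and (3.3) give
$$a^THa=c\iint\frac{1-B(p)B(q)}{1-pq}\,\sigma_z(dp)\,\varrho_y(dq)>0.$$
Both measures are nonzero, because invertibility of $\mathcal I$ makes $a^TX$ and $Y$ nonconstant. Thus $H$ is invertible.

Now let $z=x_1-E(X_1)$ and $\widetilde C_t=\sum_{j,l}b_{jl}w_{a_j}(t)C^\nu_{\theta_l}$. The assumptions imply $E(z\mid X_2,\dots,X_d,Y)=0$. Therefore
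$$S_1=z\,e^{-ty}C^\nu_ty,\qquad g_1=c\,z\,e^{-ty}\widetilde C_ty.$$
Both functions are orthogonal to $X_jY$ and to additive functions, and hence to $S_j$, for $j\ge2$. So $\operatorname{eff}^\alpha_P=\operatorname{corr}^2(g_1,S_1)$.

By Lemma A.2 and (3.3),
$$\langle v,\widetilde C_tv\rangle_\nu=\int\{1-B(p(t))B(q)\}\,w_q(t)\,\varrho_v(dq).$$
This differs from $\langle v,C^\nu_tv\rangle_\nu$ by a relative error of at most $Z_m$. In $L_2(e^{ty}\nu)$, the operator $e^{-ty}C^\nu_t$ is the centering projection. Apply Lemma A.1 in this space to the function $y$, then square and integrate against $z^2d\mu$. This gives $\|g_1/c-S_1\|\le Z_m\|S_1\|$, which proves (c). □

### A.2 Proof of Proposition 4.1

Put $\gamma=(e^\Delta+k-1)/k$, and let $\delta>0$ be small. Take $X_d=1$ with probability $\delta$, and $X_d=-1$ otherwise. Let $X_1$ be an independent random sign, multiplied by $1$ when $X_d=1$ and by $(\delta e^\Delta/\gamma)^{1/2}$ when $X_d=-1$. The other covariates are independent random signs. Let the odds of $Y=1/2$ given $X$ be $\delta e^t$.

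Sign symmetry and (2.2) give
$$S_1=X_1\{Y-E(Y\mid t)\},\qquad g_1=k\,a(t)S_1$$
for some function $a$. To find its limit as $\delta\to0$, condition on one group member being a case with index $t$. With probability tending to one, the other members are controls with index $-\Delta/2$. Given the covariates and order statistics, the conditional likelihood then assigns the case to that member with probability $e^{t+\Delta/2}/(e^{t+\Delta/2}+k-1)$. Hence
$$a(t)\to\frac{k-1}{e^{t+\Delta/2}+k-1},\qquad\frac{a(-\Delta/2)}{a(\Delta/2)}\to\gamma.$$

The contributions of $t=-\Delta/2$ and $t=\Delta/2$ to $E(S_1^2)$ have limiting ratio $1:\gamma$. Thus
$$\operatorname{corr}^2(g_1,S_1)\to\frac{(\gamma+\gamma)^2}{(1+\gamma)(\gamma^2+\gamma)}=1-\Big(\frac{\gamma-1}{\gamma+1}\Big)^2.$$
The parity argument in Section 5 bounds $\operatorname{eff}_P^\alpha$ by this squared correlation. □

### A.3 Proof of Theorem 4.3

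Differentiating the mean-zero identity in $\beta$ and using (2.2) gives $-E\nabla U_n(\beta^*)=E(gX^TY)=H$.

The entries of $h_\beta$ and of its first two derivatives are uniformly bounded on $\|\beta-\beta^*\|_1\le1$. Hoeffding's inequality for U-statistics, a union bound and Taylor's theorem give
$$\|U_n(\beta^*)\|_\infty=O_P(\sqrt{\log d/n}),\qquad\|\widehat H-H\|_\infty=O_P(r_n),$$
$$U_n(\widehat\beta)=U_n(\beta^*)-\widehat H(\widehat\beta-\beta^*)+R_n,\qquad\|R_n\|_\infty=O_P(r_n^2).$$

With probability tending to one, $v^*$ is feasible, so $\|\widehat v\|_1\le\|v^*\|_1$. Then $\delta=\widehat v-v^*$ satisfies $\|\delta\|_1\le2\sqrt{s_1}|\delta|$. Also $\|H^T\delta\|_\infty\le2\lambda$ with probability tending to one. Assumption 4.1 gives $c|\delta|^2\le2\lambda\|\delta\|_1$, and hence $\|\delta\|_1=O_P(s_1\lambda)$. Now
$$\widetilde\alpha-\alpha^*=v^{*T}U_n(\beta^*)+\delta^TU_n(\beta^*)+(e_1-\widehat H^T\widehat v)^T(\widehat\beta-\beta^*)+\widehat v^TR_n.$$
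The last three terms are $o_P(n^{-1/2})$ by Assumption 4.2.

The scalar kernel $v^{*T}h$ is uniformly bounded. By Hoeffding's decomposition, the first term equals $n^{-1}\sum_iv^{*T}g(O_i)+O_P(n^{-1})$. The summands are bounded and have variance $V_{11}$. Since $E(v^{*T}gS_1)=1$ and $E(S_1^2)\le1/4$, we have $V_{11}\ge4$. Lindeberg's theorem completes the proof. □

## B Proof of Theorem 6.1

A *form of bidegree $(m,m')$* is a function
$$J(x,y;\mu,\nu)=\int\Psi(x,x_1,\dots,x_m;\,y,y_1,\dots,y_{m'})\,d\mu^m\,d\nu^{m'},$$
where $\Psi$ is bounded and does not depend on $(\mu,\nu)$. Bidegrees add under multiplication. Integration against $\mu$ or $\nu$ raises the corresponding degree by one.

Call $J$ *centered* if, for all nonzero finite positive $\mu$ and $\nu$, we have $\int J\,\mu(dx)=0$ at every $y$ and $\int J\,\nu(dy)=0$ at every $x$.

**Lemma B.1.** If $J$ is a centered form of bidegree $(m,m)$ with $m\ge1$, then some kernel of order $m+1$ has Hájek projection $(1+1/m)J/K$.

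*Proof.* Symmetrize $\Psi$ separately in $x_1,\dots,x_m$ and in $y_1,\dots,y_m$. Put $h=\Psi/\prod_{i=0}^mK(x_i,y_i)$. Its mean is $\iint J\,d\mu\,d\nu=0$.

Let $G_{il}(x,y)$ be the integral of $\Psi$ with $x_i=x$ and $y_l=y$ held fixed, so that $G_{00}=J$. Differentiating $\int J\,d\mu=0$ with respect to $\mu$, in the direction of a point mass, gives $G_{00}+mG_{10}=0$. Differentiating $\int J\,d\nu=0$ in this way with respect to both measures, and integrating over $x_0$, gives $G_{10}+mG_{11}=0$. The projection of $h$ is therefore
$$(G_{00}+mG_{11})/K=(1+1/m)J/K.\qquad\square$$

**Step 1: Discretize the association.** Let $M=\lceil\Delta\rceil$. Divide $[-\Delta/2,\Delta/2]$ and $[-1/2,1/2]$ into $M$ equal intervals each, with midpoints $\bar t_i$ and $\bar y_j$. Let $j(y)$ index the interval containing $y$.

Choose smooth nonnegative functions $\chi_1,\dots,\chi_M$ on $\mathbb R$ that sum to one, with $\chi_i(t)=0$ whenever $|t|\le\Delta/2$ and $|t-\bar t_i|>0.55$. Independently give each observation the label $i$ with probability $\chi_i(t)$, and regard this label $i(x)$ as part of $x$. The labelled law still has the form (2.1). Its efficient score is still $S$, since the label is independent of $Y$ given the original covariates.

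Put $K_{ij}=e^{\bar t_i\bar y_j}$ and $\widetilde K(x,y)=K_{i(x)j(y)}$. Almost surely,
$$|\log(\widetilde K/K)|\le0.275+\Delta/(4M)<\tfrac12\log3.\tag{B.1}$$

**Step 2: Compute the discretized projection as a ratio of forms.** For bounded $u$, we seek $a(x)$ and $b(y)$ such that $\widetilde{\mathcal J}u=\widetilde K(u-a-b)$ integrates to zero in each variable separately.

Let $\mu_i$ and $\nu_j$ be the cell masses. Put $m_i=\sum_jK_{ij}\nu_j>0$ and $n_j=\sum_iK_{ij}\mu_i>0$, and define
$$a_0(x)=\frac{\int u\widetilde K\,d\nu}{m_{i(x)}},\qquad b_0(y)=\frac{\int u\widetilde K\,d\mu}{n_{j(y)}}.$$
With $a=a_0+\eta_{i(x)}$ and $b=b_0+\zeta_{j(y)}$, the requirements become
$$m_i\eta_i+\sum_jK_{ij}\nu_j\zeta_j=-\int b_0K_{i\,j(y)}\,d\nu,\qquad n_j\zeta_j+\sum_iK_{ij}\mu_i\eta_i=-\int a_0K_{i(x)\,j}\,d\mu.$$
Write this system as $W\mathbf z=\mathbf r$, with $\mathbf z=(\eta,\zeta)$.

The vector $\ell=(\mu_1,\dots,\mu_M,-\nu_1,\dots,-\nu_M)^T$ satisfies $\ell^TW=0$ and $\ell^T\mathbf r=0$. If $W\mathbf z=0$, each $\eta_i$ is an average, with positive weights, of the $-\zeta_j$ having $\nu_j>0$. Likewise, each $-\zeta_j$ is such an average of the $\eta_i$ having $\mu_i>0$. Comparing maxima shows that all the $\eta_i$ and $-\zeta_j$ coincide.

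Let $W'=W+(m_1,\dots,m_M,0,\dots,0)^Te_1^T$. If $W'\mathbf z=\mathbf r$, multiplication by $\ell^T$ gives $\eta_1\sum_i\mu_im_i=0$. Thus $\eta_1=0$ and $W\mathbf z=\mathbf r$. Taking $\mathbf r=0$ shows that $W'$ is invertible, so $\mathbf z=W'^{-1}\mathbf r$ solves the system.

The first $M$ rows of $W'$ have bidegree $(0,1)$, and the others have bidegree $(1,0)$. Hence $\det W'$ has bidegree $(M,M)$, as does $R=\prod_im_i\prod_jn_j$. The scalar form $\mathcal D=R\det W'$ has bidegree $(2M,2M)$ and never vanishes.

Suppose that $u$ is a form of bidegree $(m,m)$. Then $Ra_0$ and $Rb_0$ are forms of bidegree $(m+M,m+M)$. Each entry of $R\mathbf r$ has this bidegree plus that of its row of $W'$. By Cramer's rule, $\mathcal D\widetilde{\mathcal J}u$ is a centered form of bidegree $(m+2M,m+2M)$.

**Step 3: Remove the discretization error.** Let $A=(\sqrt3/2)K^{-1}\widetilde{\mathcal J}$. The map $u\mapsto u-a-b$ is an orthogonal projection in $L_2(\widetilde K\mu\otimes\nu)$. Hence $A$ extends to a self-adjoint operator on $L_2(P)$, and (B.1) gives
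$$\langle u,Au\rangle_P=\frac{\sqrt3}2\min_{a,b}\int(u-a-b)^2\widetilde K\,d\mu\,d\nu\in\Big[\tfrac12\|\Pi u\|^2,\ \tfrac32\|\Pi u\|^2\Big].$$
By Lemma A.1, the operator $A_N=I-(I-A)^N=\Pi-(\Pi-A)^N$ satisfies
$$\|A_Nu-\Pi u\|\le2^{-N}\|\Pi u\|.\tag{B.2}$$

By Step 2,
$$\mathcal D^NKA_N(xy)=K\sum_{j=1}^N(-1)^{j-1}\binom Nj\mathcal D^{N-j}(\mathcal DA)^j(xy)$$
is a centered form of bidegree $(2MN,2MN)$. Lemma B.1 yields a kernel of order $2MN+1$ whose projection is a nonzero multiple of $A_N(xy)$. By (B.2), its efficiency is at least $1-4^{-N}$.

Finally, average this kernel over the labels. Its projection is replaced by its conditional expectation given $(X,Y)$. By Jensen's inequality, this cannot increase any of the distances in Definition 2.2.

The averaged kernel is a finite sum of terms, each a single covariate vector multiplied by factors $\chi_i(t_l)$, factors $e^{\pm t_ly_j}$, and bounded functions of the responses. The centering identities hold for every $\beta$. The kernel is therefore smooth. □

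## References

Akhiezer, N. I. (1990). *Elements of the Theory of Elliptic Functions*. American Mathematical Society.

Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38.

Chan, K. C. G. (2013). Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. *Biometrika* 100.

Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. *Biometrics* 63.

Godambe, V. P. (1976). Conditional likelihood and unconditional optimum estimating equations. *Biometrika* 63.

Goldberg, Y. and Gorfine, M. (2019). Semiparametric analysis of the proportional likelihood ratio model and omnibus estimation procedure. arXiv:1906.00723.

Guo, A., Zhao, J. and Nabi, R. (2023). Sufficient identification conditions and semiparametric estimation under missing not at random mechanisms. arXiv:2306.06443.

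He, E. and Yan, Z. (2026). How much is lost by conditioning on the number of events? arXiv:2612.40759.

Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. *J. Amer. Statist. Assoc.* 73.

Lehto, O. and Virtanen, K. I. (1973). *Quasiconformal Mappings in the Plane*, 2nd ed. Springer.

Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. R. Stat. Soc. B* 62.

Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Ann. Statist.* 11.

Luo, X. and Tsai, W. Y. (2012). A proportional likelihood ratio model. *Biometrika* 99.

Massei, S. and Robol, L. (2021). Rational Krylov for Stieltjes matrix functions: convergence and pole selection. *BIT* 61.

Moussa, J. E. (2020). Minimax separation of the Cauchy kernel. arXiv:1909.06911.

Neykov, M., Ning, Y., Liu, J. S. and Liu, H. (2018). A unified theory of confidence regions and testing for high-dimensional estimating equations. *Statist. Sci.* 33.

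Ng, T. W. and Tsang, C. Y. (2015). Chebyshev–Blaschke products: solutions to certain approximation problems and differential equations. *J. Comput. Appl. Math.* 277.

Ning, Y., Zhao, T. and Liu, H. (2014). A likelihood ratio framework for high dimensional semiparametric regression. arXiv:1412.2295.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.

Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* 97.
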